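# Algorithm independent error bounds for stochastic block model graphs without ill-defined nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node of a planted partition is *ill-defined* if another community holds at least as many of its neighbors as its own community does. We ask how many nodes must still be misclassified once the stochastic block model (SBM) is conditioned to contain no such node. We take $N$ nodes in a fixed number of equal communities, with edge probabilities $p_{\rm in}>p_{\rm out}$ that have bounded ratio and stay away from one. We assume that the signal strength $L$, the community size times the order-$1/2$ Rényi divergence between the two edge laws, exceeds a large constant. The ordinary SBM then has a fraction of order $e^{-L}/\sqrt L$ of ill-defined nodes. We prove that in the conditioned model the least possible expected number of errors has order $Ne^{-2L}$ whenever this quantity is at least one, and that a polynomial time algorithm attains this order. Exact recovery is possible if and only if $2L-\log N\to\infty$, which to leading order halves the usual threshold. We also locate, up to constants, the safety margin that must be imposed on every node to eliminate the remaining errors when $p_{\rm in}\to0$.

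## I. Introduction

Community detection methods are usually tested on random graphs with a planted partition. The simplest such benchmark is the SBM, with $q$ communities of $n$ nodes and independent edges, present with probability $p_{\rm in}$ inside communities and $p_{\rm out}$ between them.

Darst, Reichman, Ronhovde, and Nussinov (DRRN) [1] stressed that fluctuations leave some nodes of this benchmark better connected to a foreign community than to their own. They computed the fraction $X_w$ of well-defined nodes and argued that errors on the other nodes should be blamed on the benchmark. They expected good methods to classify every node when all nodes are well defined, and noted that benchmarks can be built to have this property. Floretta *et al.* [2] took a similar view.

Later work supports this picture for the ordinary SBM. For $q=2$, Mossel, Neeman, and Sly [3] proved that exact recovery is possible precisely when all nodes are well defined with high probability. The explicit threshold at logarithmic degree is given in [3–5]. The optimal error fraction is $e^{-(1+o(1))L}$ and is attained efficiently [6, 7]. Zhou and Li [8] determined it up to a constant factor under further assumptions. Its exponent is that of $1-X_w$.

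These results do not say what happens if the defect identified by DRRN is actually removed. *If we discard every sample that contains an ill-defined node, how well can the planted partition be recovered from the samples that remain?*

Under the assumptions in the abstract, we show that the error fraction is essentially **squared**. It has order
$$(1-X_w)^2\log\frac1{1-X_w}$$
as long as this amounts to at least one node. Here $X_w$ is the well-defined fraction before conditioning. The result covers average degrees from a large constant up to order $N$. There is thus a wide range of noise in which every node is well defined and no method recovers the partition. There is also a wide range in which conditioning makes exact recovery possible.

The closest earlier recovery result that we know is for the regular SBM of Brito *et al.* [9], where every internal and external degree is prescribed and exact recovery is possible at bounded degree. Partitions in which all nodes are well defined have also been studied as "friendly" or "assortative" partitions of unplanted random graphs [10–13], where the main question is their existence.

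The errors have two different sources. When nodes that are only barely well defined are seldom adjacent, adjacent pairs of them can change community together. When they are often adjacent, the ambiguity is collective. To treat that case we adapt the pseudogap argument of spin glass theory [14], which says that a ground state has few weakly bound sites. We combine it with a comparison of planted and unplanted counts in the spirit of [15].

## II. Outline

Section III defines the benchmark and states the results. Section IV gives estimates for one node. Sections V and VI prove the upper bounds. Section VII computes the cost of tightening the constraint on a node, and Sections VIII and IX use it to prove the lower bounds. Section X derives the thresholds, and Section XI concludes. The standard inequalities (A1)–(A5) are stated in the Appendix.

## III. The conditioned benchmark and the main bounds

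Write $p=p_{\rm in}$, $r=p_{\rm out}$ and $N=qn$, with $q\ge2$. A *labeling* is a map $\tau:[N]\to[q]$. It is *balanced* if each class has $n$ nodes. Let $\Omega$ be the set of balanced labelings, and let $P^\tau$ be the SBM with planted labeling $\tau\in\Omega$.

Let $A$ be the adjacency matrix of the graph $G$. Given a labeling $\tau$, let $k_{ib}$ be the number of neighbors of $i$ with label $b$. The *margins* of $i$ are
$$m_{ib}=k_{i\tau_i}-k_{ib},\qquad b\ne\tau_i .$$
The labeling is *well defined* if all margins are at least $1$. This is the criterion of DRRN for equal communities.

For an integer $\kappa\ge1$, the *benchmark with margin $\kappa$* draws $\sigma$ uniformly from $\Omega$. It then draws $G$ from $P^\sigma$ conditioned on the event $W_\kappa$ that all margins of $\sigma$ are at least $\kappa$. We write $\mathbb P$ for the joint law. The number of errors of an estimator $\hat\sigma(G)$, denoted $\mathrm{err}$, is its Hamming distance from $\sigma$, minimized over permutations of the labels.

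Define
$$I=-2\log\Big(\sqrt{pr}+\sqrt{(1-p)(1-r)}\Big),\qquad L=nI,\qquad \mu=Ne^{-2L},\qquad D=\sqrt{np}\,e^{-L}.$$
Throughout, $q$ and $K>1$ are fixed, and we assume
$$r<p\le Kr,\qquad p\le 1-1/K,\qquad L\ge L_0. \tag{1}$$
Positive constants $c,C,C_0,\dots$ depend only on $q$ and $K$, and $\asymp$ means equality up to such constants. The constant $L_0=L_0(q,K)$ is chosen last. The symbol $o(1)$ denotes a quantity tending to zero as $L\to\infty$, uniformly in the other parameters.

**Theorem 1.** *Assume (1) and let $\kappa=1$.*

*(a) There is a polynomial time algorithm, given $q,p,r$, such that for every $k\ge1$,*
$$\mathbb P(\mathrm{err}\ge k)\le\sum_{s\ge k}(C\mu/s)^{s/2}+Ce^{-cN}.$$

*(b) For every estimator and every $0<\epsilon\le c$,*
$$\mathbb P(\mathrm{err}\le\epsilon\mu)\le C\epsilon^2+C/\mu+o(1).$$

*(c) If $L\le\log N$, every estimator has $\mathbb P(\mathrm{err}\ge1)\ge c\min(1,\mu^2)$.*

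*In particular, if $\mu\ge1$, the minimum of $\mathbb E\,\mathrm{err}$ over all estimators is $\asymp\mu$.*

**Theorem 2.** *There are constants $D_0$ and $C_0$ such that the following hold under (1).*

*(a) If $1\le\kappa\le D/D_0$, every estimator has $\mathbb P(\mathrm{err}\le c\mu)\le Ce^{-c\mu}$.*

*(b) If $C_0(1+D)\le\kappa\le n(p-r)/2$, the algorithm of Theorem 1 has*
$$\mathbb P(\mathrm{err}\ge1)\le C\sqrt p/\kappa+Ce^{-cN}.$$

In the proofs we usually fix $\sigma$, call its classes $V_1,\dots,V_q$, and write $P=P^\sigma$. Margins refer to $\sigma$ unless stated otherwise. For an integer array $t=(t_{ib})$, put
$$W(t)=\{m_{ib}\ge t_{ib}\text{ for all }i,b\},\qquad P_t=P(\,\cdot\mid W(t)).$$
The constant array $\kappa$ gives $P_\kappa$.

Let $\xi_{ij}=A_{ij}$ inside communities and $\xi_{ij}=1-A_{ij}$ between them. The word *increasing* always refers to these independent variables. Each margin is a sum of some of them minus a constant, so $W(t)$ is increasing.

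## IV. Binomial estimates for a single margin

Put
$$d=np,\quad g=n(p-r),\quad \gamma=\frac{p+r}2,\quad \beta=\log\frac{p(1-r)}{r(1-p)},\quad f=\frac{e^{-L}}{\sqrt d},\quad T=20+\frac1\beta .$$
By (1), $\beta\asymp(p-r)/p$ and $I\asymp(p-r)^2/p$. Hence
$$\beta\asymp\sqrt{L/d}\le C,\qquad g\asymp\sqrt{Ld},\qquad T\asymp g/L,\qquad \beta D\asymp fg=o(1). \tag{2}$$
We also have $D=df$ and $\mu=qnfD=qD^2/p$. As we shall see, a margin equals $1$ with probability of order $f$. Thus $D$ measures how many barely well-defined neighbors a node has.

Let $B=B_1-B_2$, where $B_1\sim\mathrm{Bin}(n_1,p)$ and $B_2\sim\mathrm{Bin}(n_2,r)$ are independent and $n/2\le n_1,n_2\le n$. Put $h=2n-n_1-n_2$. Define
$$p_*=e^{I/2}\sqrt{pr},\qquad \gamma_*=\beta^{-1}\log\frac{1-r}{1-p}.$$
Both lie in $[r,p]$, and $p_*-r\asymp p-r$. The Bernoulli laws with parameters $p$ and $r$ have densities $e^{-I/2\pm\beta(x-\gamma_*)/2}$ with respect to the one with parameter $p_*$. If $P_*$ gives every trial the parameter $p_*$, it follows that
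$$P(B=a)=\exp\Big(-L+\tfrac12hI+\tfrac12\beta\big[a-\gamma_*(n_1-n_2)\big]\Big)\,P_*(B=a). \tag{3}$$

The variable $u=B-\gamma(n_1-n_2)$ has mean at least $g/2$ and variance at most $2d$. By (3), the local limit bound (A4) and Chebyshev's inequality,
$$P(u=y)\le Cfe^{\beta y/2+ChI},\qquad P(u>g/4)\ge\tfrac12 . \tag{4}$$
Chebyshev's inequality also shows that a given node has all margins at least $g/2$ with probability $1-O(1/L)\ge\frac12$. Summing (3) over $a\le0$ gives
$$1-X_w\asymp f/\beta\asymp e^{-L}/\sqrt L. \tag{5}$$

For the lower bounds we will have $L\le\log N$, so that $I=o(1)$ and $\beta p=o(1)$. Suppose also that $h\le10$ and $|a|\le T+1$. Then (3) and (A4) give
$$P(B=a)=(1+o(1))f_0e^{\beta a/2},\qquad f_0=\frac{e^{-L}}{\sqrt{4\pi np_*(1-p_*)}}\asymp f. \tag{6}$$
The law of $B_1$ given $B=a$ is the same under $P$ and $P_*$. By (A4), therefore,
$$P(B_1=k\mid B=a)\le CP_*(B_1=k). \tag{7}$$
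Since $n(p_*-r)\asymp g$, Eq. (7) and Chebyshev's inequality have the following consequence. Given that one margin of a node equals such an $a$, its other margins exceed $T$ with probability $1-O(1/L)$.

## V. Counting locally optimal partitions

Let $M_{ij}=A_{ij}-\gamma$ for $i\ne j$, and $M_{ii}=0$. We use the Potts objective [16, 17]
$$\Phi(\tau)=\sum_{i<j}M_{ij}1\{\tau_i=\tau_j\}.$$
A labeling, balanced or not, is *locally optimal* if moving one node cannot increase $\Phi$. In a balanced labeling, moving $i$ to class $b$ changes $\Phi$ by $-(m_{ib}+\gamma)$. So well-defined balanced labelings are locally optimal.

A *marked set* is a set $S$ of nodes with a label $b_i\ne\sigma_i$ for each $i\in S$. We split the margin into contributions from outside and inside $S$:
$$m_{ib_i}+\gamma=u_i+x_i,\qquad u_i=\sum_{j\notin S}M_{ij}\big(1\{\sigma_j=\sigma_i\}-1\{\sigma_j=b_i\}\big),$$
where $x_i$ is the same sum over $j\in S$. The next lemma controls the dependence created by conditioning.

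**Lemma 1.** *Suppose all $t_{ib}\le g/2$. Let $S$ be a marked set of size $s\le n/2$, let $H$ be a graph on $S$, and let $z_i\ge1$ and $|\zeta_i|\le T$. Then*
$$P_t\big(G[S]=H,\ |u_i-\zeta_i|\le z_i\ \forall i\in S\big)\le P(G[S]=H)\prod_{i\in S}Cfz_ie^{C\beta z_i+CsI}.$$

*Proof.* We claim that for every nonnegative increasing function $\psi$ of the variables in $u_i$,
$$E\big[\psi;\ |u_i-\zeta_i|\le z_i\big]\le Cfz_ie^{C\beta z_i+CsI}\,E\psi. \tag{8}$$
If $z_i\le g/8$, the window contains at most $3z_i$ possible values $y$ of $u_i$, all at most $g/4$. For each of them, Efron's theorem (A2) and (4) give
$$E[\psi\mid u_i=y]\le E[\psi\mid u_i>g/4]\le2E\psi.$$
Summing with the first bound in (4) proves (8). If $z_i>g/8$, then $z_i\ge\sqrt d$ and $\beta z_i\ge cL$. The factor in (8) is then at least $1$ when $C$ is large.

Let $W'$ be the event that the nodes outside $S$ meet their constraints. It is increasing and does not depend on $G[S]$. The $u_i$ use disjoint sets of variables, none of them inside $S$. Applying (8) for each $i$ in turn, with the other variables frozen, bounds the $P$-probability of $W'$ together with our event by $P(W')$ times the claimed bound. Finally, Harris's inequality (A1) gives $P(W(t))\ge2^{-s}P(W')$. ∎

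**Lemma 2.** *Let $1\le\kappa\le g/2$ and $1\le s\le n/2$. Under $P_\kappa$, the expected number of locally optimal labelings at Hamming distance $s$ from $\sigma$ is at most*
$$\big(Ce^{CsI}\mu/s\big)^{s/2}. \tag{9}$$
*If $\kappa\ge8$, it is also at most*
$$\Big(Ce^{CsI}\,\frac{D^2}{\kappa^2}\min\{1,\,sp/\kappa^2\}\Big)^{s/2}. \tag{10}$$

*Proof.* Let $\tau$ differ from $\sigma$ exactly on $S$, marked by $b_i=\tau_i$. Put
$$y_i=\sum_{j\in S}M_{ij}\big(1\{\tau_j=\tau_i\}-1\{\tau_j=\sigma_i\}\big),\qquad z_i=|x_i|+|y_i|.$$
Moving $i$ back to $\sigma_i$ changes $\Phi(\tau)$ by $u_i-y_i$. So $W_\kappa$ and local optimality of $\tau$ imply $\kappa-x_i\le u_i\le y_i$. Hence $z_i\ge\kappa$ and $|u_i|\le z_i$.

The $z_i$ depend only on $G[S]$, and each edge variable enters at most two of them. By Lemma 1 and Finner's inequality (A3),
$$P_\kappa(\tau\text{ is locally optimal})\le\prod_{i\in S}Cfe^{CsI}\sqrt{Q_i},\qquad Q_i=E\big[z_i^2e^{C\beta z_i};\ z_i\ge\kappa\big].$$

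Put $\lambda=sp$. Let $x$ be $x_i$ or $y_i$, and let $|\theta|\le C\beta$. Then $Ee^{\theta x}\le e^{CsI}$. After tilting by $e^{\theta x}$, the at most $s$ terms of $x$ are independent, bounded by $1$, and have mean $O(\beta p)$ and variance $O(p)$. Since $(\beta\lambda)^2\asymp\lambda sI$, expanding moments gives
$$E\big[z_i^je^{C\beta z_i}\big]\le Ce^{CsI}(\lambda+\lambda^{j/2}),\qquad j=2,4,6.$$
In particular $Q_i\le Ce^{CsI}\lambda$. For $\kappa\ge8$ we also have
$$Q_i\le Ce^{CsI}\min\{\lambda^2/\kappa^2,\ \lambda^3/\kappa^4\}.$$
If $\lambda\ge1$, this follows from the cases $j=4,6$. If $\lambda<1$, then $z_i\le2k+2$, where $k$ is the degree of $i$ in $G[S]$. So $z_i\ge8$ forces $k\ge3$, and $\kappa^4Q_i\le\sum_{k\ge3}(C\lambda)^k/k!\le C\lambda^3$.

There are at most $(eqN/s)^s$ choices of $\tau$. Both bounds now follow from $(Nf/s)^2=q^2D^2/\lambda^2$ and $D^2/\lambda=\mu/(qs)$. ∎

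## VI. A polynomial time algorithm

The algorithm follows the familiar plan of a rough estimate followed by local moves [3, 7]. The rough estimate uses the method of Guédon and Vershynin [18].

1. Maximize $\langle M,Z\rangle$, to additive error $1$, over positive semidefinite $Z$ with unit diagonal and nonnegative entries.
2. For every $q$-tuple of nodes $(v_1,\dots,v_q)$, give each node $j$ a label $a$ maximizing $Z_{v_aj}$. Keep the resulting labeling with the largest $\Phi$.
3. Move single nodes as long as this strictly increases $\Phi$.

The last step makes at most $N^4$ moves, since $\Phi$ takes at most $N^4$ values.

By Bernstein's inequality and a union bound over sign vectors,
$$\max_{y,y'\in\{\pm1\}^N}y^{\mathsf T}(M-EM)y'\le CN\sqrt d$$
except with $P$-probability $4^{-N}$. Since $P(W_\kappa)\ge2^{-N}$ by (A1), the exception has $P_\kappa$-probability at most $2^{-N}$. Assume that it does not occur.

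Let $Z^\tau_{ij}=1\{\tau_i=\tau_j\}$. This matrix is feasible in step 1, and $\langle M,Z^\tau\rangle=2\Phi(\tau)$. Off the diagonal, $EM_{ij}=(p-r)(Z^\sigma_{ij}-\frac12)$. So Grothendieck's inequality (A5) gives, for every feasible $Z$,
$$\langle M,Z^\sigma-Z\rangle=\frac{p-r}2\Big(\|Z-Z^\sigma\|_1+O(n^2/\sqrt L)\Big), \tag{11}$$
where the norm is entrywise.

Step 1 therefore has $\|Z-Z^\sigma\|_1\le Cn^2/\sqrt L$. Each $V_a$ contains a node $v_a$ whose row has error at most $Cn/\sqrt L$. Every node mislabeled by this tuple contributes at least $1$ to those row errors. So one candidate in step 2 has at most $Cn/\sqrt L$ errors. The output $\hat\sigma$ has at least as large a value of $\Phi$, and two more uses of (11) give $\|Z^{\hat\sigma}-Z^\sigma\|_1\le Cn^2/\sqrt L$.

If $e_a$ nodes of $V_a$ do not carry its most common output label, then at least $ne_a/2$ pairs in $V_a$ are split. Thus $\sum_ae_a\le Cn/\sqrt L$. Two communities cannot share their most common label, since that would wrongly join almost $n^2$ pairs. After a permutation of labels, $\hat\sigma$ is therefore a locally optimal labeling at distance $s\le Cn/\sqrt L$ from $\sigma$.

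For $1/I<s\le Cn/\sqrt L$, we have $\mu/s\le qLe^{-2L}$ and $sI\le C\sqrt L$. The bound (9) is then at most $e^{-Ls/2}$, and these terms sum to at most $2e^{-n/2}$. For $s\le1/I$, the factor $e^{CsI}$ is bounded. This proves Theorem 1(a).

If $\kappa\ge C_0(1+D)$ with $C_0$ large, then (10) is at most $2^{-s}\sqrt{sp}/\kappa$ for $s\le1/I$. Summing proves Theorem 2(b). ∎

## VII. The cost of raising a threshold

In Sections VII–IX we assume $L\le\log N$. This is automatic when $\mu\ge1$.

**Lemma 3.** *If all $|t_{ib}|\le T$, then*
$$P_t(m_{ib}=t_{ib})=(1+o(1))f_0e^{\beta t_{ib}/2}.$$
*The same holds in the model with at most eight nodes deleted.*

*Proof.* Write $m=m_{ib}$ and $a=t_{ib}$. All the other constraints are increasing, so (A2) gives
$$P_t(m=a)\le P(m=a)/P(m\ge a).$$
With (6), this is the required upper bound.

For the lower bound, let $R=(\xi_{ij})_j$ be the row of $i$. Let $\psi(R)$ be the conditional probability that all other nodes meet their constraints. Condition on $R$ and on those constraints. The argument just given shows that any given node $j\ne i$ has a tight constraint with probability at most $Cf$. Lowering $\xi_{ij}$ can violate only a tight constraint of $j$. Hence $\psi$ is increasing, and changing one coordinate changes $\log\psi$ by at most $Cf$.

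This has two consequences. First, by (A2) the laws of $R$ given consecutive values of $m$ can be coupled to differ in exactly one coordinate. Therefore
$$E\psi\le E[\psi\mid m=a]\;Ee^{Cf(m-a)_+}=(1+o(1))E[\psi\mid m=a],$$
where we used $fg=o(1)$. Second, reveal the coordinates of $R$ one at a time. Each step multiplies the second moment of the martingale of $\psi$ by at most $1+Cpf^2$. As $Npf^2=o(1)$, another use of (A2) gives
$$E[\psi^2\mid m=a]\le2E\psi^2\le C(E\psi)^2.$$

Let $F$ be the event that $i$ meets its other constraints. By the remark after (7), $P(F^c\mid m=a)=o(1)$. Cauchy–Schwarz and the last two displays yield $E[\psi1_F\mid m=a]\ge(1-o(1))E\psi$. Finally,
$$P_t(m=a)\ge P(m=a)\,E[\psi1_F\mid m=a]/E\psi .\qquad∎$$

Raising $t_{ib}$ by one multiplies $P(W(t))$ by $1-P_t(m_{ib}=t_{ib})$. So for arrays $t,t'$ with entries bounded in absolute value by $T'\le T$,
$$\log\frac{P(W(t'))}{P(W(t))}=-f_0\sum_{i,b}(t'_{ib}-t_{ib})+O\Big((\beta T'+o(1))f\sum_{i,b}|t'_{ib}-t_{ib}|\Big). \tag{12}$$

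It also follows that many nodes lie near their thresholds. Let $w\ge1$ be an integer with all $|t_{ib}|+w\le T$. For $a\ne b$, let $Y$ count the nodes $i\in V_a$ with $m_{ib}<t_{ib}+w$. By Lemma 3, a given set $U\subseteq V_a$ contains no such node with $P_t$-probability at most $(1-cf)^{w|U|}$. Averaging over all $U$, and using $fw=o(1)$, gives $E_t2^{-Y}\le e^{-cnfw}$. Hence, for some $c_1>0$,
$$P_t(Y\le c_1nfw)\le e^{-cnfw}. \tag{13}$$

## VIII. Lower bound when marginal nodes interact

We now prove Theorem 2(a). Assume $1\le\kappa\le D/D_0$ with $D_0$ large. Then $\mu\ge D^2$ is large, while $\mu I=o(1)$.

Call a balanced labeling $\tau$ *settled* if the following two conditions hold.

- No balanced labeling within distance $\mu$ of $\tau$ has more internal edges.
- For all $a\ne b$, some node with label $a$ has $\tau$-margin at most $C_4D$ against $b$.

The constant $C_4$ is fixed below. We will show that the benchmark usually has a settled labeling at least as likely as the planted one. We will also show that being settled is exponentially rarer than being well defined. Together these facts force the posterior to be spread out.

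### A. Sets of nodes with small margins

Put $\Delta(S)=\max\sum_{i,j\in S}M_{ij}y_iy'_j$, the maximum being over $y,y'\in[-1,1]^S$. It is nondecreasing in $S$.

Let $s=|S|$ satisfy $1/p\le s\le1/I$. For fixed sign vectors, the sum has independent bounded terms, variance $O(s^2p)$, and mean $O(s^2(p-r))=O(s\sqrt{sp})$. Summing its exponential moments over the $4^s$ choices of signs gives
$$Ee^{\theta\Delta(S)/\sqrt{sp}}\le C_\theta^s \tag{14}$$
for each fixed $\theta$.

Fix numbers $|\zeta_{ib}|\le T$. Call a marked set of size $s$ *$\theta$-light* if
$$\sum_{i\in S}|m_{ib_i}-\zeta_{ib_i}|\le\theta\big(\Delta(S)+s\sqrt{sp}\big).$$

**Lemma 4.** *Suppose all $t_{ib}\le g/2$ and $1/p\le s\le c/I$. For each marked set $S$ of size $s$, let $\mathcal B_S$ be an event determined by $G[S]$ with $P(\mathcal B_S)\le\delta$. Then*
$$P_t\big(\mathcal B_S\text{ holds for some }\theta\text{-light }S\text{ of size }s\big)\le(C_\theta\mu/s)^{s/2}\sqrt\delta .$$

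*Proof.* Put $v=\sqrt{sp}\ge1$. Grouping the nodes by $(\sigma_i,b_i)$ shows that $\sum|x_i|\le q^2\Delta(S)$. So, with $\theta'=\theta+q^2$, the indicator that $S$ is light is at most
$$e^{\theta'(\Delta(S)/v+s)}\prod_{i\in S}e^{-|u_i-\zeta_{ib_i}|/v}.$$
Use $e^{-|u|/v}\le\sum_{k\ge1}e^{1-k}1\{|u|\le kv\}$ and apply Lemma 1 to each term. The series converge because $\beta v\asymp\sqrt{sI}$ is small. Thus
$$P_t(S\text{ is light},\ \mathcal B_S)\le(C_\theta fv)^sE\big[e^{\theta'\Delta(S)/v};\mathcal B_S\big]\le(C_\theta fv)^s\sqrt\delta,$$
by Cauchy–Schwarz and (14). Now sum over the at most $(eqN/s)^s$ marked sets. ∎

### B. A settled partition usually exists

**Lemma 5.** *With $P_\kappa$-probability at least $1-Ce^{-\mu}$, some settled labeling has at least as many internal edges as $\sigma$.*

*Proof.* Take $\zeta=0$. Suppose $\tau\in\Omega$ has at least as many internal edges as $\sigma$. Let $S$ be the set where they differ, marked by $\tau$. Then
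$$0\le\Phi(\tau)-\Phi(\sigma)\le-\sum_{i\in S}u_i+q\Delta(S).$$
Since all margins of $\sigma$ are positive,
$$\sum_{i\in S}|m_{ib_i}|\le2q^2\Delta(S). \tag{15}$$
Let $s_0=\lceil C_1\mu\rceil$ with $C_1$ large. By Lemma 4 with $\delta=1$, no such $\tau$ has $s_0<|S|\le2s_0$, except with probability $e^{-\mu}$.

Now choose $\tau$ to maximize the number of internal edges among balanced labelings within distance $2s_0$ of $\sigma$. Then $|S|\le s_0$, so $\tau$ satisfies the first condition for being settled.

Fix $a\ne b$. Apply (13) with $w=\lceil C_2D\rceil$ and $C_2$ large, which is allowed because $\beta D=o(1)$. Except with probability $e^{-\mu}$, at least $2s_0$ nodes of $V_a$ have $m_{ib}\le(C_2+2)D$. Add some of them to $S$, marked by $b$, to form a disjoint union $S'=S\cup U$ of size $s=2s_0$. Then $|U|\ge s_0$. By (15) and $\sqrt{sp}\ge D$, the set $S'$ is $(2q^2+C_2+2)$-light.

Apply Lemma 4 to the events $\{\Delta>C_3s\sqrt{sp}\}$, which have probability at most $C^se^{-C_3s}$ by (14). For large $C_3$, it gives $\Delta(S')\le C_3s\sqrt{sp}\le C\mu D$, except with probability $e^{-\mu}$.

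For $i\in U$, passing from $\sigma$ to $\tau$ changes $m_{ib}$ by $\sum_{j\in S}A_{ij}y_j$. Here $y_j\in[-2,2]$ does not depend on $i$, and $\sum_jy_j=0$ because both labelings are balanced. These changes therefore sum over $U$ to at most $2\Delta(S')$. Some node of $U$ thus has $\tau$-margin at most $C_4D$ against $b$, for a suitable constant $C_4$. A union bound over $(a,b)$ finishes the proof. ∎

### C. Settled partitions are rare

We first show that a large collection of weakly bound nodes almost certainly contains a profitable collective move.

**Lemma 6.** *Let $J_{kl}$, $1\le k<l\le\ell$, be independent. Each is a sum of two Bernoulli$(p)$ variables minus two Bernoulli$(r)$ variables, all independent. Write $J(U)$ for the sum over pairs in $U$. If $w\ge1$, $\ell p\ge Cw^2$ and $\ell I\le1$, then*
$$P\big(J(U)\le w|U|\text{ for all }U\subseteq[\ell]\big)\le e^{-c\ell^2p/w^2}.$$

*Proof.* Let $h=\lceil C'w^2/p\rceil$, with $C'$ large, and take $C$ so that $2h\le\ell$. Split a given set of $2h$ indices into $h$ couples. Go through the couples in order, choosing from each the index whose total $J$ to the earlier choices is larger.

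The gains $Y_1,\dots,Y_h$ are independent, and $Y_j$ is the maximum of two independent sums of $j-1$ copies of $J$. As $EJ\ge0$, its mean is at least half the mean absolute difference of these sums. Comparing second and fourth moments shows that this is at least $c\sqrt{hp}$ for $j>h/2$. Also $Ee^{|Y_j|/\sqrt{hp}}\le C$, because $hp\ge1$ and $hI\le1$. These constants do not depend on $C'$. By Bernstein's inequality, the chosen set has $J(U)\ge ch\sqrt{hp}>wh$, except with probability $e^{-ch}$.

The event in the lemma requires this procedure to fail for every set of $2h$ indices. Each $J_{kl}$ belongs to $\binom{\ell-2}{2h-2}$ of these $\binom{\ell}{2h}$ sets. By (A3), its probability is at most $(e^{-ch})^{\ell^2/(4h^2)}$. ∎

**Lemma 7.** $P(\sigma\text{ is settled})\le e^{-c_2\mu}P(W_\kappa)$ *for a constant $c_2>0$.*

*Proof.* Exchanging $i\in V_a$ and $j\in V_b$ changes the number of internal edges by $-m_{ib}-m_{ja}-2A_{ij}$. So if $\sigma$ is settled, then $m_{ib}+m_{ja}\ge-2$ for all such pairs.

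For $a<b$, set $t_{ab}=\min_{i\in V_a}m_{ib}$ and $t_{ba}=-2-t_{ab}$. Give each node the thresholds of its class. If $\sigma$ is settled, then $W(t)$ holds and all $|t_{ab}|\le C_4D+2$. There are at most $(C\mu)^{q^2}$ arrays of this form. For each of them, the contributions of $t_{ab}$ and $t_{ba}$ to the main term of (12) cancel up to a constant, so
$$\log\frac{P(W(t))}{P(W_\kappa)}\le q(q-1)nf_0(\kappa+1)+o(1)\,nfD\le\big(C/D_0+o(1)\big)\mu. \tag{16}$$

Fix such an array. We bound $P_t(\sigma\text{ is settled})$. Let $\eta>0$ be small, take $D_0\ge1/\eta$, and put
$$w=\lceil\eta D\rceil,\qquad \ell=\lceil c_1nfw\rceil\asymp\eta\mu.$$
For small $\eta$, Lemma 6 applies and $2\ell\le\mu$. Moreover $\ell^2p/w^2\asymp\mu$, with constants independent of $\eta$.

By (13), except with probability $2e^{-c\eta\mu}$, there are nodes $i_1<\dots<i_\ell$ in $V_1$ and $j_1<\dots<j_\ell$ in $V_2$ with $m_{i_k2}<t_{12}+w$ and $m_{j_k1}<t_{21}+w$. Mark them by $2$ and $1$ respectively. Since $w\le\sqrt{2\ell p}$, they form a $1$-light set $S$ for $\zeta=t$. Put
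$$J_{kl}=A_{i_ki_l}+A_{j_kj_l}-A_{i_kj_l}-A_{i_lj_k}.$$
Exchanging $i_k$ with $j_k$ for all $k\in U$ changes the number of internal edges by
$$2J(U)-\sum_{k\in U}\big(m_{i_k2}+m_{j_k1}+2A_{i_kj_k}\big)\ge2\big(J(U)-w|U|\big).$$
If $\sigma$ is settled, $G[S]$ must therefore satisfy the event of Lemma 6. Use this event as $\mathcal B_S$ in Lemma 4, and the empty event for marked sets of any other form. We obtain
$$P_t(\sigma\text{ is settled})\le2e^{-c\eta\mu}+(C/\eta)^{C\eta\mu}e^{-c\mu}.$$
Fix $\eta$ so small that this is at most $3e^{-c'\mu}$. Multiply by the ratio bounded in (16) and sum over the arrays. Taking $D_0$, and then $L_0$, large proves the lemma. ∎

### D. From rarity to errors

It suffices to treat deterministic estimators and plain Hamming distance, since permutations of labels cost a factor $q!$.

Let $\nu(\sigma,G)$ count the well-defined balanced labelings within distance $2\epsilon\mu$ of $\sigma$. By (9), for a small constant $\epsilon$,
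$$\mathbb E\nu\le1+\sum_{1\le s\le2\epsilon\mu}(C\mu/s)^{s/2}\le2(C/\epsilon)^{\epsilon\mu}\le2e^{c_2\mu/4}.$$
Call $(\sigma,G)$ *good* if $W_\kappa$ holds, the conclusion of Lemma 5 holds, and $\nu\le e^{c_2\mu/2}$. A sample fails to be good with probability at most $Ce^{-c\mu}$.

Fix $G$. The good labelings within distance $\epsilon\mu$ of $\hat\sigma(G)$ are within $2\epsilon\mu$ of one another, so there are at most $e^{c_2\mu/2}$ of them. On $\Omega$, the likelihood increases with the number of internal edges. Each good $\sigma$ therefore has $P^\sigma(G)\le\sum_{\tau\text{ settled}}P^\tau(G)$. Summing over $G$,
$$\mathbb P(\text{good, and distance}\le\epsilon\mu)\le\frac{e^{c_2\mu/2}}{|\Omega|P(W_\kappa)}\sum_{\tau\in\Omega}P^\tau(\tau\text{ is settled})\le e^{-c_2\mu/2},$$
by Lemma 7. This proves Theorem 2(a). ∎

## IX. Lower bound when marginal nodes are isolated

Let $\kappa=1$. After enlarging $D_0$ if necessary, Theorem 2(a) gives Theorem 1(b) and (c) for $D\ge D_0$. We now assume $D\le D_0$, so that $p\le C/\mu$.

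### A. Pairs that can change community

In a well-defined labeling, call two nodes $i,i'$ of class $a$ a *loose pair toward $b$* if moving both to class $b$ leaves a well-defined labeling. The new margin of $i$ against $a$ is $2A_{ii'}-m_{ib}$. So the two nodes must be adjacent, with $m_{ib}=m_{i'b}=1$, and the move preserves the number of internal edges.

Loose pairs from $a$ toward $b$ are disjoint. Indeed, if $\{i,i''\}$ were also loose, moving $\{i,i'\}$ would make the margin of $i''$ negative.

Call two adjacent nodes $i,i'\in V_1$ a *shielded pair* if $m_{i2}=m_{i'2}=1$ and every other neighbor of either node has all margins at least $9$. Define shielded pairs of $V_2$ by exchanging the roles of $1$ and $2$. Distinct shielded pairs are disjoint and have no edges between them.

Take one shielded pair in $V_1$ and one in $V_2$. Moving either or both to the opposite class keeps the labeling well defined: the moved nodes keep their margin values, and their other neighbors lose at most $8$. Moving both is called a *switch*. It gives a balanced labeling $\sigma'$ with $\mathbb P(\sigma',G)=\mathbb P(\sigma,G)$, in which both moved pairs are loose toward their old classes.

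### B. The number of shielded pairs

**Lemma 8.** *Let $\omega=pf_0^2e^{-16q(q-1)f_0d}\asymp pf^2$. Take $k\le4$ disjoint pairs, each inside $V_1$ or $V_2$. The $P_1$-probability that all are shielded is $\asymp\omega^k$, and equals $(1+o(1)+O(p))\,\omega^k$.*

*Proof.* Let $S$ be the union of the pairs. The graph $G[S]$ must be the prescribed matching. This has probability $p^k(1-O(p))$, which is at least $cp^k$.

Let $R$ be the set of edges between $S$ and its complement. Each node of $S$ must have equally many neighbors in $V_1\setminus S$ and $V_2\setminus S$. By (6), this has probability $(1+o(1))f_0^{2k}$. Let $P'$ be the law of $R$ given this event. Under $P'$, the other margins of the nodes of $S$ are positive with probability $1-o(1)$.

Count the degrees $k_{ia}$ in $R$ only, and put $Z=\sum_{i\in S}\sum_a|k_{ia}-d|$. By (7) and $fg=o(1)$, we have $Ee^{CfZ}=1+o(1)$ under both $P$ and $P'$.

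Given $R$, let $\psi(R)$ be the probability that all nodes outside $S$ have positive margins. Let $\psi'(R)$ be the probability that, in addition, the nodes of the outside neighborhood $\Gamma$ of $S$ have all margins at least $9$. Both are probabilities of threshold events in the model with $S$ deleted, with thresholds bounded by $17$.

The edges of $R$ lower the sum of these thresholds by $\sum_{i\in S}\sum_{b\ne\sigma_i}(k_{i\sigma_i}-k_{ib})=O(Z)$. The sum of the absolute changes is $O(d+Z)$. Since $\beta D=o(1)$ and $D\le D_0$, Eq. (12) gives
$$\psi(R)=\psi(\emptyset)e^{o(1)+O(fZ)},\qquad \psi'(R)=\psi(\emptyset)e^{-8(q-1)f_0|\Gamma|+o(1)+O(fZ)}.$$
The first formula implies $P(W_1)=(1+o(1))\psi(\emptyset)$.

Let $Z'$ be the number of common outside neighbors, summed over pairs of nodes of $S$. Then
$$-Z\le2kqd-|\Gamma|\le Z+Z'.$$
Under $P'$ the rows of $R$ are independent and exchangeable within classes, so $fE'Z'\le Cfdp=O(p)$. The variable $e^{8(q-1)f_0(2kqd-|\Gamma|)}$ is bounded by a constant. It therefore lies between $e^{-CfZ}$ and $1+Cf(Z+Z')$.

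It follows that $E'\psi'(R)$ is $\psi(\emptyset)e^{-16kq(q-1)f_0d}$ times a factor between $1-o(1)$ and $1+o(1)+O(p)$. Requiring the other margins of $S$ to be positive changes this factor by $o(1)$. Multiplying the three contributions and dividing by $P(W_1)$ proves the lemma. ∎

Let $X_a$ be the number of shielded pairs in $V_a$. Since $n^2\omega\asymp\mu$, Lemma 8 gives
$$\mathbb EX_a\asymp\mu,\qquad \mathrm{Var}\,X_a\le C\mu+(o(1)+Cp)\mu^2,$$
$$\mathbb EX_1X_2\asymp\mu^2,\qquad \mathbb E(X_1X_2)^2\le C(\mu^2+\mu^4).$$
By the Chebyshev and Cauchy–Schwarz inequalities, for some $c_3>0$,
$$\mathbb P\big(\min(X_1,X_2)<c_3\mu\big)\le C/\mu+o(1),\qquad \mathbb P(X_1X_2\ge1)\ge c\min(1,\mu^2). \tag{17}$$

### C. From switches to errors

Again consider a deterministic estimator and plain Hamming distance. Part (b) is trivial for $\mu<1$, so let $\mu\ge1$ and $\epsilon\le c_3/2$.

Suppose that $\hat\sigma$ is within $\epsilon\mu$ of $\sigma$ and that $X_1,X_2\ge c_3\mu$. Then at least $(c_3\mu/2)^2$ switches use only correctly labeled nodes. Each leads to an equally probable sample $(\sigma',G)$ with at most $\epsilon\mu+4$ errors.

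Conversely, such a sample arises in at most $(\epsilon\mu+4)^2$ ways. This is because the reverse move uses two loose pairs inside its error set, and the loose pairs in each direction are disjoint. The event under consideration therefore has probability at most
$$\frac{(\epsilon\mu+4)^2}{(c_3\mu/2)^2}\le C\epsilon^2+C/\mu^2.$$
With (17), this proves Theorem 1(b).

If the output partition admits a switch, its posterior probability is at most $1/2$. Hence $\mathbb P(\mathrm{err}=0,\ X_1X_2\ge1)\le\mathbb P(\mathrm{err}\ge1)$. The second bound in (17) now gives Theorem 1(c).

Finally let $\mu\ge1$. Part (a) gives $\mathbb E\,\mathrm{err}\le C\mu$. The matching lower bound follows from (b) when $\mu$ exceeds a large constant, and from (c) otherwise. ∎

## X. Community detection thresholds

By (5), $e^{-2L}\asymp(1-X_w)^2\log\frac1{1-X_w}$. This is the form of Theorem 1 quoted in the Introduction.

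Consider a sequence of parameters obeying (1), with $N\to\infty$ and $\kappa=1$. By parts (a) and (c), exact recovery with probability tending to one is possible **if and only if**
$$2L-\log N\to\infty,$$
and it is then possible in polynomial time. If instead both $\mu$ and $L$ diverge, part (b) shows that every estimator succeeds with probability tending to zero.

For example, take $p=a\log N/N$ and $r=b\log N/N$ with fixed $a>b>0$. Then $L=(\sqrt a-\sqrt b)^2\log N/q+O(\log^2N/N)$. The conditioned benchmark is exactly recoverable if and only if
$$(\sqrt a-\sqrt b)^2>q/2.$$
The threshold of the ordinary SBM is at $q$ [4, 5].

Theorem 2 describes the effect of a larger margin. A margin below $D/D_0$ still leaves at least $c\mu$ errors. The margin $\lceil C_0(1+D)\rceil$, which is below $g/2$, gives exact recovery whenever $p\to0$. At bounded degree this margin is a constant. So the exact recovery found in [9] does not require the degrees to be prescribed.

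## XI. Conclusions

Our findings hold under (1), for a fixed number of equal communities.

• *Well-definedness squares the error.* With all ill-defined nodes excluded, the optimal expected number of errors has order $Ne^{-2L}$, as long as this is at least one. The same order arises from loose pairs when $D$ is bounded and from collective moves when $D$ is large.

• *The exact recovery threshold is halved.* It moves from $L\sim\log N$ to $L=\frac12\log N$. There is no hard phase for exact recovery in the range considered.

• *Relevance to benchmark design.* Requiring every node to be well defined does not make the planted partition identifiable. When $p_{\rm in}\to0$, a margin of order $1+\sqrt{np_{\rm in}}\,e^{-L}$ does, and this order is necessary when it is large.

Several cases remain open. We have not treated $L<L_0$, unequal communities, or the density form of the criterion in [1], which at equal sizes admits ties. Our upper and lower bounds also differ by constant factors. It would be interesting to know whether, for large $D$, the errors disappear at a sharp value of $\kappa/D$.

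## Appendix: Standard inequalities

**(A1) Harris [19].** Increasing events of independent Bernoulli variables are positively correlated.

**(A2) Efron [20]; see [21] for the Bernoulli case.** For a vector of independent Bernoulli variables, the laws conditioned on the sum being $k$ and $k+1$ admit a coordinatewise ordered coupling. In particular, the conditional mean of an increasing function is nondecreasing in the sum.

**(A3) Finner [22].** Let $F_1,\dots,F_m$ be nonnegative functions of independent variables, each variable entering at most $k$ of the functions. Then $E\prod_jF_j\le\prod_j(EF_j^k)^{1/k}$.

**(A4) Local limit bound; see [23].** If $X$ is a sum of independent Bernoulli variables with variance $v$, then for every integer $a$,
$$\Big|P(X=a)-(2\pi v)^{-1/2}e^{-(a-EX)^2/2v}\Big|\le C/v,$$
with an absolute constant $C$. A difference of independent binomials is such a sum up to a shift.

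**(A5) Grothendieck; see [18].** If $Z$ is positive semidefinite with unit diagonal, then every real matrix $Q$ satisfies $|\langle Q,Z\rangle|\le2\max_{y,y'\in\{\pm1\}^N}y^{\mathsf T}Qy'$.

## References

[1] R. K. Darst, D. R. Reichman, P. Ronhovde, and Z. Nussinov, arXiv:1306.5794.

[2] L. Floretta, J. Liechti, A. Flammini, and P. De Los Rios, arXiv:1306.2230.

[3] E. Mossel, J. Neeman, and A. Sly, Electron. J. Probab. **21**, no. 21 (2016).

[4] E. Abbe, A. S. Bandeira, and G. Hall, arXiv:1405.3267.

[5] E. Abbe and C. Sandon, arXiv:1503.00609.

[6] A. Y. Zhang and H. H. Zhou, Ann. Statist. **44**, 2252 (2016).

[7] C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou, arXiv:1505.03772.

[8] Z. Zhou and P. Li, arXiv:1812.11269.

[9] G. Brito, I. Dumitriu, S. Ganguly, C. Hoffman, and L. V. Tran, arXiv:1507.00930.

[10] A. Ferber, M. Kwan, B. Narayanan, A. Sah, and M. Sawhney, arXiv:2105.13337.

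[11] F. Behrens, G. Arpino, Y. Kivva, and L. Zdeborová, arXiv:2202.10379.

[12] D. Minzer, A. Sah, and M. Sawhney, arXiv:2305.03543.

[13] Y. Dandi, D. Gamarnik, and L. Zdeborová, arXiv:2305.03591.

[14] R. G. Palmer and C. M. Pond, J. Phys. F **9**, 1451 (1979).

[15] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, FOCS (2008).

[16] P. Ronhovde and Z. Nussinov, Phys. Rev. E **81**, 046114 (2010).

[17] V. A. Traag, P. Van Dooren, and Y. Nesterov, Phys. Rev. E **84**, 016114 (2011).

[18] O. Guédon and R. Vershynin, Probab. Theory Relat. Fields **165**, 1025 (2016).

[19] T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13 (1960).

[20] B. Efron, Ann. Math. Statist. **36**, 272 (1965).

[21] E. Broman, T. van de Brug, W. Kager, and R. Meester, arXiv:1109.5845.

[22] H. Finner, Ann. Probab. **20**, 1893 (1992).

[23] J. Pitman, J. Combin. Theory Ser. A **77**, 279 (1997).
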